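# The CUSUM test with a growing number of lags for strong mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the CUSUM statistic of the sample autocovariances at lags $0,\dots,L$ when $L$ grows with the sample size $n$. Suppose that the process has a moment of order $p>4$ and strong mixing coefficients $O(k^{-a})$, where $a(1-4/p)>3/2$. We prove that the statistic is asymptotically normal for every $L\to\infty$ with $L=O(n^\beta)$, $\beta<2/3$. The constant $3/2$ cannot be lowered, although the constant $1$ suffices for fixed $L$. The limit depends only on the autocovariance function. The resulting test needs neither eighth moments nor an estimate of Bartlett's matrix, and it is consistent against a change at any lag. The same conditions give the normal limit of the Box–Pierce statistic with a growing number of lags.

MSC: Primary 62M10, 60F05, Secondary 62G10, 62G20.

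Key words and phrases: structural change, strong mixing, CUSUM test, portmanteau statistic, growing dimension.

## 1. Introduction

CUSUM procedures go back to Page (1954), and Csörgő and Horváth (1997) describe their limit theory. Tests for a change in second order structure were developed by Inclán and Tiao (1994), Lee et al. (2003) and Berkes et al. (2009). Azizzadeh and Rezakhah (2012) proposed a model-free test of the hypothesis that the autocovariance function of a strong mixing process does not change. Their statistic uses a fixed number $L$ of lags, so it is not designed to detect a change at a higher lag. It also requires Bartlett's covariance matrix, which involves fourth order cumulants and which they estimate under more than eight moments. Dette et al. (2019) and Mies (2022) allow nonstationary processes, again at fixed lags. The tests of Picard (1985) and Giraitis and Leipus (1990) use all lags, but damp lag $h$ by a factor of order $1/h$.

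Statistics with $L\to\infty$ have mainly been studied as portmanteau tests. Hong (1996) treated independent observations and Deo (2000) martingale differences. Shao (2011) and Xiao and Wu (2014) treated functions of independent variables, under physical dependence conditions and eight moments. The result of Xiao and Wu is the closest to our Theorem 1. It has the same limit, concerns the full-sample autocovariances, and allows $L=O(n^\beta)$ for any $\beta<1$ with a lag-dependent centring. Aue et al. (2009) noted a normal approximation for multivariate CUSUM statistics when first $n$ and then the dimension tend to infinity. We know of no theorem for a growing number of lags that assumes only a mixing rate and $4+\delta$ moments.

For two $\sigma$-fields let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$, the supremum being over $A\in\mathcal A$, $B\in\mathcal B$. Put
$$\alpha(k)=\sup_t\alpha\big(\sigma(X_s,\,s\le t),\ \sigma(X_s,\,s\ge t+k)\big).$$
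Our assumption is that, for some $p>4$ and $C_0<\infty$,
$$EX_t=0,\qquad E|X_t|^p\le C_0,\qquad \alpha(k)\le C_0k^{-a},\qquad \kappa:=a(1-4/p)>3/2. \tag{A}$$
For fixed $L$, the theorems of Ibragimov (1962) and Herrndorf (1985) apply as soon as $\kappa>1$. This is the condition of Romano and Thombs (1996) and Azizzadeh and Rezakhah (2012). We show that for growing $L$ the threshold is exactly $3/2$.

There are two obstacles. The statistic has degree four in the data, so under (A) it need not have a variance. Moreover, strong mixing gives no dimension-free coupling with independent vectors (Dehling, 1983). We replace both tools by Lemma 3, which splits an inner product of weakly dependent vectors into a part with the second moment of the independent case and a part that is small in $L^1$.

Section 2 contains the limit theorem, the test and its power. Section 3 shows that the threshold $3/2$ is sharp.

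## 2. Main results

For a zero-mean stationary process with autocovariance function $\gamma$, put
$$\hat\gamma_k(h)=\hat\gamma_k(-h)=\frac1k\sum_{t=h+1}^kX_tX_{t-h},\qquad R(u)=\sum_{l\in\mathbb Z}\gamma(l)\gamma(l+u),\qquad \sigma^2=\sum_{u\in\mathbb Z}R(u)^2 .$$
Throughout,
$$L=L_n\to\infty,\qquad L=O(n^\beta)\quad\text{for some }\beta\in(0,2/3). \tag{2.1}$$
For weights $w=(w_1,\dots,w_n)$ define $S(w)\in\mathbb R^{L+1}$ by
$$S_h(w)=\sum_{t=h+1}^nw_tY_{t,h},\qquad Y_{t,h}=X_tX_{t-h}-EX_tX_{t-h},\qquad 0\le h\le L .$$
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{op}$ for the operator norm, and $\|V\|_r=(E|V|^r)^{1/r}$.

**Theorem 1.** *Let $\{X_t\}$ be strictly stationary with $\gamma(0)>0$, and assume (A) and (2.1). For any $0\le k_n\le n$, let $e_t=1$ for $t\le k_n$ and $e_t=-1$ for $t>k_n$. Then*
$$\frac{|S(e)|^2-nLR(0)}{n\sigma\sqrt{2L}}\Rightarrow N(0,1).$$

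The proof needs seven lemmas. They do not use stationarity, so in them we may put $X_t=0$ outside $[1,n]$. Decreasing $a$ if necessary, we assume $\kappa<2$. Note that $a>\kappa$. Put $\theta(k)=(1+|k|)^{-\kappa}$ and fix $\eta$ with
$$0<\eta<\tfrac12\left(\kappa-\tfrac32\right),\qquad 4\eta\le\tfrac1\beta-\tfrac32 . \tag{2.2}$$
Thus $\eta<1/4$ and $L^{3/2+4\eta}=O(n)$. The symbol $\lesssim$ hides constants that do not depend on $n$, $L$, the weights or the block lengths.

We write
$$x=O_2(s)+O_1(\tau)$$
if $x=x'+x''$ with $\|x'\|_2\lesssim s$ and $\|x''\|_1\lesssim\tau$. Such bounds add. If one holds for $x$ minus a constant, it holds for $x-Ex$. By conditioning, $x'$ and $x''$ may be taken to be functions of $x$.

**Lemma 1** (Dehling and Philipp, 1982, Lemma 2.2; Davydov, 1968, for scalars). *Let $U,U'$ be random vectors with $\alpha(\sigma(U),\sigma(U'))\le\alpha$, and let $1/r+1/r'<1$, where $r,r'\le\infty$. With an absolute constant $C$,*
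$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le C\alpha^{1-1/r-1/r'}\|U\|_r\|U'\|_{r'} .$$

The same bound holds for $|E\,U\otimes U'-EU\otimes EU'|$. To see this, replace $U'$ by $TU'$ for a matrix $T$ with $|T|=1$.

**Lemma 2.** *Assume (A).*

*(i) $|EX_tX_s|\lesssim\theta(t-s)$. For $t_1\le\dots\le t_4$ we have $|EX_{t_1}\cdots X_{t_4}|\lesssim\theta(t_2-t_1)$ and $|\mathrm{cum}(X_{t_1},\dots,X_{t_4})|\lesssim\theta(t_4-t_1)$.*

*(ii) For every $L\ge1$, $ES_h(w)^2\lesssim|w|^2$ and $|\mathrm{Cov}\,S(w)|\lesssim\sqrt L\,|w|^2$. This remains true with lag-dependent weights $w_{t,h}$ satisfying $|w_{t,h}|\le|w_t|$.*

*(iii) There is $q>2$ such that $\big\|\max_J|S(1_J)|\big\|_q\lesssim\sqrt{L|I|}$ for every interval $I$, where $J$ runs over the subintervals of $I$.*

**Proof.** (i) The first two bounds follow from Lemma 1. For the third, split the indices at their largest gap, which is at least $(t_4-t_1)/3$. The cumulant is a polynomial in mixed moments that vanishes when the two groups are independent. Each mixed moment is within $O(\theta(t_4-t_1))$ of its factorized value.

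(ii) With $l=t-s$, part (i) gives
$$\mathrm{cov}(Y_{t,h},Y_{s,k})=E(X_tX_s)E(X_{t-h}X_{s-k})+O\big(\theta(l+k)\theta(l-h)+\theta(|l|\vee h\vee k)\big). \tag{2.3}$$
The first term is $O(\theta(l)\theta(l-h+k))$, and this bound sums over $l$ to $O(\theta(h-k))$. The remainder sums to $O((1+h\vee k)^{1-\kappa})$. As matrices indexed by $0\le h,k\le L$, these two bounds have norms $O(\sqrt L)$ and $O(L^{2-\kappa})$. Now use $2|w_tw_s|\le w_t^2+w_s^2$.

(iii) Let $\mathcal F_t=\sigma(X_s,\,s\le t)$. Dedecker and Doukhan (2003, Proposition 4) showed that centred adapted variables satisfy, for $q\ge2$,
$$\Big\|\sum_t\xi_t\Big\|_q^2\le2q\sum_{t\le s}\|\xi_tE(\xi_s|\mathcal F_t)\|_{q/2}.$$
Choose $q>2$ with $\kappa':=a(2/q-4/p)>1$. Let $Z$ be $\mathcal F_t$-measurable with norm one in the dual of $L^{q/2}$.

If $h\le(s-t)/2$, apply Lemma 1 to $ZY_{t,h}$ and $Y_{s,h}$. Otherwise apply it to $ZY_{t,h}X_{s-h}$ and $X_s$, and use $|EX_sX_{s-h}|\lesssim\theta(h)$. In both cases $|E\,ZY_{t,h}Y_{s,h}|\lesssim(1+s-t)^{-\kappa'}$, uniformly in $h$.

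Hence $\|S_h(1_I)\|_q\lesssim|I|^{1/2}$, and $\|S(1_I)\|_q\lesssim\sqrt{L|I|}$ by Minkowski's inequality. Repeated bisection of $I$ gives the bound for the maximum, since $\sum_k2^{k/q-k/2}<\infty$. $\Box$

**Lemma 3.** *Let $V,V'$ be square integrable random vectors with $\alpha(\sigma(V),\sigma(V'))\le\alpha$, where $0<\alpha\le1$, and put $\ell=\log(e/\alpha)$. There is an event $G\in\sigma(V,V')$ such that, with absolute constants,*
$$P(G^c)\lesssim\alpha\ell^2,\qquad E|V|^2|V'|^21_G\lesssim\|V\|_2^2\|V'\|_2^2,$$
$$\langle V,V'\rangle1_G=O_2\big(\langle E\,V\otimes V,\,E\,V'\otimes V'\rangle^{1/2}\big)+O_1\big(\sqrt\alpha\,\ell\,\|V\|_2\|V'\|_2\big).$$

**Proof.** Let $K=\lceil\log_2(1/\alpha)\rceil$ and $r_k=2^k\|V\|_2$. Put $A_0=\{|V|\le r_0\}$ and $A_k=\{r_{k-1}<|V|\le r_k\}$ for $1\le k\le K$, and let $p_k=P(A_k)$. Then
$$\sum_kp_kr_k^2\le5\|V\|_2^2,\qquad P(|V|>r_K)\le\alpha.$$
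Define $r'_l$, $A'_l$, $p'_l$ in the same way from $V'$.

Call $(k,l)$ frequent if $p_kp'_l\ge\alpha$. The probability of $A_k\cap A'_l$ is at most $2p_kp'_l$ for a frequent pair and at most $2\alpha$ for any other pair. Let $G$ be the union of the sets $A_k\cap A_l'$ over frequent pairs. The first two assertions follow.

Lemma 1, applied to the bounded tensors $V\otimes V1_{A_k}$ and $V'\otimes V'1_{A'_l}$, gives
$$E\langle V,V'\rangle^21_{A_k\cap A'_l}\le I_{kl}+C\alpha r_k^2r_l'^2,\qquad I_{kl}=\langle E\,V\otimes V1_{A_k},\,E\,V'\otimes V'1_{A'_l}\rangle .$$
The $I_{kl}$ are nonnegative and their sum is at most $\langle E\,V\otimes V,E\,V'\otimes V'\rangle$. So the frequent pairs with $I_{kl}\ge\alpha r_k^2r_l'^2$ give the $O_2$ term. For every other frequent pair, the Cauchy–Schwarz inequality gives
$$E|\langle V,V'\rangle|1_{A_k\cap A'_l}\lesssim\sqrt{\alpha p_kp'_l}\;r_kr'_l .$$
Since $\sum_k\sqrt{p_k}\,r_k\le\sqrt{5(K+1)}\,\|V\|_2$, these pairs give the $O_1$ term. $\Box$

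We record a special case. Suppose that $V,V'$ are centred, that $V$ depends on $\{X_s:s\le t\}$ and $V'$ on $\{X_s:s\ge t+B/2\}$, and that both satisfy $\|\cdot\|_{p/2}\lesssim B\sqrt H$ and $\|\cdot\|_2^2\lesssim BH$. Use Hölder's inequality on $G^c$, and note that $1-a/2\le2-\kappa$. This gives
$$\langle V,V'\rangle=O_2\big(|\mathrm{Cov}\,V|^{1/2}|\mathrm{Cov}\,V'|^{1/2}\big)+O_1\big(HB^{2-\kappa}\log^2(2B)\big). \tag{2.4}$$
By Lemma 1, also $|E\langle V,V'\rangle|\lesssim HB^{2-\kappa}$.

**Lemma 4.** *For $1\le i\le N$, let $x_i$ be a function of $\{X_t:|t-iB|\le CB\}$ with $x_i=O_2(s_i)+O_1(\tau)$ and $s_i\le s$. Then*
$$\sum_i(x_i-Ex_i)=O_2\Big(\big(\textstyle\sum_is_i^2\big)^{1/2}\Big)+O_1\big(N\tau+NsB^{-a/2}\big).$$

**Proof.** Truncate the square integrable part of $x_i$ at $s_iB^{a/2}$. The discarded part has $L^1$ norm $O(s_iB^{-a/2})$. The truncated parts have covariances $O(s_is_j(1+|i-j|)^{-a})$, by the Cauchy–Schwarz inequality for bounded $|i-j|$ and by Lemma 1 otherwise. $\Box$

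**Lemma 5.** *Let $m\ge L$. For $1\le i\le N$ let $\xi_i,\xi'_i$ be centred vectors that are functions of $\{X_t:(i-2)m<t\le im\}$. Suppose that their sums $\xi_I,\xi'_I$ over any interval $I$ both satisfy $\|\cdot\|_{p/2}\lesssim m|I|\sqrt L$ and $\|\cdot\|_2^2\lesssim m|I|L$. Suppose also that*
$$|\mathrm{Cov}\,\xi_I|\lesssim m|I|\sqrt L,\qquad|\mathrm{Cov}\,\xi'_I|\lesssim\sqrt L\sum_{i\in I}\mu_i,\qquad\text{where }0\le\mu_i\le m .$$
*Then*
$$\sum_{j-i\ge3}\langle\xi_i,\xi'_j\rangle=O_2\Big(\big(LNm\textstyle\sum_i\mu_i\big)^{1/2}\Big)+O_1\big(NmL^{1/2-\eta}\big),$$
*and the mean of this sum is $O(NmL^{1/2-\eta})$. The same holds for the sum over $i-j\ge3$.*

**Proof.** For $j-i\ge3$, take the largest $k$ with $\lfloor j2^{-k}\rfloor-\lfloor i2^{-k}\rfloor\ge3$. This difference is then $3$, $4$ or $5$. The pairs $(i,j)$ are thereby partitioned into products $I\times J$ of dyadic intervals of length $2^k$.

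Put $B=2^km$. The vectors $\xi_I$ and $\xi'_J$ are separated in time by at least $B$. By (2.4) with $H=L$,
$$\langle\xi_I,\xi'_J\rangle=O_2\Big(\big(LB\textstyle\sum_{j\in J}\mu_j\big)^{1/2}\Big)+O_1(LB^{1/2-\eta}),$$
and the mean is $O(LB^{1/2-\eta})$. There are $O(Nm/B)$ products at level $k$. By Lemma 4 they sum to
$$O_2\Big(\big(LB\textstyle\sum_j\mu_j\big)^{1/2}\Big)+O_1(NmLB^{-1/2-\eta}).$$
Summing over dyadic $B$ between $m$ and $Nm$ completes the proof. The case $i-j\ge3$ is identical. $\Box$

The next lemma treats products whose time ranges may overlap.

**Lemma 6.** *Let $v_1,\dots,v_4$ be weights bounded by one and supported in a common interval of length $O(L)$. Put $X^i_t=v_i(t)X_t$ and*
$$\Lambda=\sum_{h=0}^L\sum_{t,s}X^1_{t-h}X^2_tX^3_{s-h}X^4_s .$$
*Then $\Lambda-E\Lambda=O_2(L^{7/4+\eta})+O_1(L^{3/2-\eta})$.*

**Proof.** The proof has three steps.

*Step 1: Reordering.* In increasing order the four indices are $r-u,\ r,\ r',\ r'+u$, with $u\ge0$ and $d=r'-r\ge0$. Indeed, if $s-t\ge h$ then $u=h$. If $0\le s-t<h$ then $u=s-t$ and $u+d=h$. The case $s<t$ is symmetric. After relabelling the weights, $\Lambda$ is a sum of four expressions of the form
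$$\sum_{r,r',u}\chi\;X^1_{r-u}X^2_rX^3_{r'}X^4_{r'+u},$$
where $\chi$ is the indicator that each of $u$, $d$ and $u+d$ lies in a given interval.

The indicator of an interval in $\mathbb Z/M\mathbb Z$ has a Fourier expansion
$$\sum_{-M/2<j\le M/2}c_je^{2\pi ijx/M},\qquad|c_j|\le1/(1\vee|j|). \tag{2.5}$$
Each of $u$, $d$ and $u+d$ is a difference of two of the four indices and has size $O(L)$. Its characters can therefore be absorbed into the weights, which we then split into real and imaginary parts. Thus, within any of the boxes below, a constraint of the type $\chi$ can be removed at the cost of a factor $O(\log^3L)$.

Let $H\lesssim L$ be a power of two, and restrict to $H\le u+1<2H$.

*Step 2: The terms with $d\ge H$.* Restrict to $B\le d<2B$, where $B\ge H$ is a power of two and $B\lesssim L$. Cut the range of $r$ into $O(L/B)$ intervals $I$ of length $\lceil B/2\rceil$. Then $r'$ lies in an interval $J$ of length $O(B)$, at distance at least $B/2$ to the right of $I$. Keep the conditions $r\in I$, $r'\in J$ and the range of $u$, and remove the other constraints by Step 1. What remains is the inner product of the vectors
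$$\Big(\sum_{r\in I}X^1_{r-u}X^2_r\Big)_u,\qquad\Big(\sum_{r'\in J}X^3_{r'}X^4_{r'+u}\Big)_u .$$

Their coordinates have means $O(B\theta(u))$ and variances $O(B)$. Centring them therefore changes the inner product by a constant plus $O_2(B^{3/2})$. By Lemma 2(ii) and (2.4), the inner product of the centred vectors is $O_2(B\sqrt H)+O_1(HB^{2-\kappa}\log^2L)$. Up to a constant, the $O(L/B)$ boxes together contribute
$$O_2(L^{3/2})+O_1(L^{3-\kappa}\log^2L).$$

*Step 3: The terms with $d<H$.* For $H\le2$ there are $O(L)$ terms, which give $O_1(L)$. Let $H\ge4$, and cut the time axis into intervals of length $H/4$. If $r$ lies in one of them, $I$, then $r'$ lies in $J$, which is $I$ or one of the next four. The outer indices lie in intervals $I_1$ and $I_4$ of length at most $2H$. These are at distance at least $H/2$ to the left of $I$ and to the right of $J$, respectively.

After the other constraints are removed by Step 1, the sum over this box is $\langle V,V'\rangle$, where for $t\in I_4$
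$$V'_t=X^4_t,\qquad V_t=\sum_{s\in I_1}X^1_sW_{s+t},\qquad W_k=\sum_{r\in I,\ r'\in J,\ r+r'=k}X^2_rX^3_{r'} .$$

Two pairs of indices with the same sum are nested. The second bound of Lemma 2(i) therefore gives $EW_k^2\lesssim H$, so $E|W|^2\lesssim H^2$. Extend the sum defining $|V|^2$ to all $t\in\mathbb Z$ and expand the square. Since $|\sum_jW_jW_{j+k}|\le|W|^2$, we get
$$|V|^2\le\Phi\,|W|^2,\qquad\Phi=\sum_k\Big|\sum_{s:\ s,\,s+k\in I_1}X^1_sX^1_{s+k}\Big| .$$
By Lemma 2, $E\Phi\lesssim H^{3/2}$.

Apply Lemma 3 to the scalars $\Phi^{1/2}$ and $|W|$. It gives an event $G_1$, determined by the observations up to the end of $J$, with
$$P(G_1^c)\lesssim H^{-a}\log^2L,\qquad E|V|^21_{G_1}\lesssim H^{7/2}.$$
Apply Lemma 3 again, now to $V1_{G_1}$ and $V'$. Here $E|V'|^2\lesssim H$ and $\|E\,V'\otimes V'\|_{op}\lesssim1$. We obtain an event $G_2$ with $P(G_2^c)\lesssim H^{-a}\log^2L$ and
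$$\langle V,V'\rangle1_{G_1\cap G_2}=O_2(H^{7/4})+O_1(H^{9/4-a/2}\log L).$$
The box contains $O(H^3)$ monomials. By Hölder's inequality, the complement of $G_1\cap G_2$ contributes $O_1(H^{3-\kappa}\log^2L)$.

Both $9/4-a/2$ and $3-\kappa$ are at most $3/2-\eta'$, where $\eta'=(\kappa-3/2)/2>\eta$. So the $O(L/H)$ boxes contribute
$$O_2(L^{7/4})+O_1(L^{3/2-\eta'}\log^2L).$$
Finally, sum over the $O(\log^2L)$ choices of $H$ and $B$. All logarithms are absorbed, because $0<\eta<\eta'$. $\Box$

**Lemma 7.** *Let $w,w'$ be bounded weights supported in a common interval of length $B\ge L$, and put $x=\langle S(w),S(w')\rangle$. Then*
$$x-Ex=O_2\big(\sqrt{LB}\,|w'|+\sqrt B\,L^{5/4+\eta}\big)+O_1(BL^{1/2-\eta}).$$
*In particular, for all bounded weights on $[1,n]$,*
$$E|x-Ex|\lesssim\sqrt{nL}\,|w'|+nL^{1/2-\eta}. \tag{2.6}$$

**Proof.** By scaling, let the weights be bounded by one. Cut the time axis into blocks of length $L$, and let $\xi_i,\xi'_i$ be the contributions of block $i$ to $S(w),S(w')$.

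For the pairs with $|i-j|\ge3$, use Lemma 5 with $m=L$ and with $\mu_i$ equal to the sum of $w_t'^2$ over block $i$. Its hypotheses follow from Lemma 2(ii) and Minkowski's inequality.

If $|i-j|\le2$, then $\langle\xi_i,\xi'_j\rangle$ differs from a sum $\Lambda$ of Lemma 6 by a constant plus $O_2(L^{3/2})$, as in Step 2 above. By Lemma 4 these terms, once centred, add up to
$$O_2\big(\sqrt{B/L}\;L^{7/4+\eta}\big)+O_1\big((B/L)(L^{3/2-\eta}+L^{7/4+\eta-a/2})\big).$$
This proves the first claim, since $a>3/2$ and $\eta<1/4$. Taking $B=n$ and using (2.2) gives (2.6). $\Box$

**Proof of Theorem 1.** There are four steps.

*Step 1: The mean.* Let $w$ be bounded and piecewise constant with at most one jump. Since $\sum_l|l|\gamma(l)^2<\infty$, the first term of (2.3) contributes $R(0)|w|^2+O(1+h)$ to $ES_h(w)^2$. The remainder contributes $O(n(1+h)^{1-\kappa})$. Summing over $h$ and using (2.2),
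$$E|S(w)|^2=LR(0)|w|^2+O(nL^{1/2-\eta}). \tag{2.7}$$

*Step 2: Blocks.* Put
$$\varepsilon=\eta/5,\qquad b=\lfloor nL^{-1/2-2\varepsilon}\rfloor,\qquad g=\lfloor bL^{-\varepsilon}\rfloor,\qquad N=\lfloor n/b\rfloor.$$
Then $N\sim L^{1/2+2\varepsilon}$, and $g\ge2L$ for large $n$. Let $J_i=((i-1)b+g,\,ib]$, $V_i=S(1_{J_i})$ and $\epsilon_i=e_{ib}$. The $V_i$ are identically distributed.

The weight $e'=\sum_i\epsilon_i1_{J_i}$ satisfies $|e-e'|^2=o(n)$. By (2.6), applied to $e+e'$ and $e-e'$, the centred versions of $|S(e)|^2$ and $|S(e')|^2$ differ by $o_P(n\sqrt L)$.

By Lemmas 7 and 4, the centred sum of the terms $\epsilon_i\epsilon_j\langle V_i,V_j\rangle$ with $|i-j|\le2$ is
$$O_2\big(n\sqrt{L/N}+\sqrt n\,L^{5/4+\eta}\big)+O_1(nL^{1/2-\eta}).$$
By Lemma 5, the sum of the other terms has mean $o(n\sqrt L)$. Hence
$$|S(e)|^2-E|S(e)|^2=2\sum_{j-i\ge3}\epsilon_i\epsilon_j\langle V_i,V_j\rangle+o_P(n\sqrt L). \tag{2.8}$$

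*Step 3: Truncation.* By (2.3), $\Gamma:=\mathrm{Cov}\,V_1=b(A+A')$, where $|A'|\lesssim L^{2-\kappa}$, $A_{hk}=R_n(h-k)$ and $R_n\to R$ in $\ell^1$. In particular $\|A\|_{op}\lesssim1$ and $|A|^2/L\to\sigma^2$.

Let $\bar V_i$ be the centred version of $V_i1\{|V_i|^2\le bL^{1+\varepsilon}\}$, and let $\tilde V_i=V_i-\bar V_i$. Put
$$\Gamma'=E\,V_1\otimes V_1\,1\{|V_1|^2>bL^{1+\varepsilon}\}.$$
Lemma 2(iii) gives $\mathrm{tr}\,\Gamma'=o(bL)$. As $0\le\Gamma'\le\Gamma$ in the semidefinite order,
$$|\Gamma'|^2\le\mathrm{tr}(\Gamma\Gamma')\le b\|A\|_{op}\,\mathrm{tr}\,\Gamma'+b|A'||\Gamma|=o(b^2L).$$
Consequently $|\mathrm{Cov}\,\tilde V_1|\le|\Gamma'|$ and $|\mathrm{Cov}\,\bar V_1-\Gamma|\le2|\Gamma'|$ are both $o(b\sqrt L)$.

For $i\ne j$, the vectors $V_i$ and $V_j$ are separated in time by at least $|i-j|g/2$. By Lemma 1, both $|E\,\tilde V_i\otimes\tilde V_j|$ and $|E\langle\tilde V_i,\tilde V_j\rangle|$ are
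$$\lesssim Lb^2(|i-j|g)^{-\kappa}\lesssim bL^{1/2-\eta}|i-j|^{-\kappa},$$
and the same holds for $\bar V$. So Lemma 5 applies with $m=b$, with $\xi_i=\epsilon_iV_i$ or $\epsilon_i\bar V_i$, with $\xi'_i=\epsilon_i\tilde V_i$, and with $\mu_i=o(b)$. It shows that $V$ may be replaced by $\bar V$ in (2.8).

*Step 4: The martingale limit.* We use the martingale form of a degenerate $U$-statistic, as in Hall (1984). Put
$$U_i=\frac{\epsilon_i\bar V_i}{n^{1/2}L^{1/4}},\qquad P_j=\sum_{i\le j-3}U_i,\qquad\Sigma=\mathrm{Cov}\,U_1 .$$
It remains to prove that $\sum_j\langle P_j,U_j\rangle\Rightarrow N(0,\sigma^2/2)$. By Step 3,
$$|U_i|^2\le4L^{-\varepsilon},\qquad|N\Sigma|\to\sigma,\qquad\|N\Sigma\|_{op}\to0 .$$
If $U^*$ is an independent copy of $U_1$, then $|EU_1^{\otimes4}|^2=E\langle U_1,U^*\rangle^4\le16L^{-2\varepsilon}|\Sigma|^2$. Thus
$$N\,|EU_1^{\otimes4}|\to0 . \tag{2.9}$$

The mixing coefficients of $\{U_i\}$ are $O(\alpha_k)$, where $\alpha_k=(kL)^{-3/2}$ for $k\ge1$ and $\alpha_0=1$. Take $i_1\le\dots\le i_4$ with gaps $g_1,g_2,g_3$ and largest gap $k\ge1$, and split at that gap. By Lemma 1, $E\,U_{i_1}\otimes\dots\otimes U_{i_4}$ differs from its value for independent $U_i$ by
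$$O\big(\alpha_k+\alpha_{g_1}\alpha_{g_3}1\{g_1+g_3>0\}\big).$$
The sum of these errors over all quadruples is
$$\lesssim N\sum_{k\le N}k^2\alpha_k+N^2L^{-3/2}\lesssim N^{5/2}L^{-3/2}\to0,$$
because $\varepsilon<1/20$. For second moments the corresponding error is $O(NL^{-3/2})$.

Together with (2.9), this shows that $EP_j^{\otimes2}$ and $EP_j^{\otimes4}$ are within $o(1)$ of the moment tensors of $N(0,j\Sigma)$, uniformly in $j$. In particular $|EP_j^{\otimes4}|\lesssim1$. Also, $\langle P_j,N\Sigma P_j\rangle$ has mean $j\sigma^2/N+o(1)$ and variance at most $2\,\mathrm{tr}\,(N\Sigma)^4+o(1)=o(1)$. Therefore
$$\sum_j\langle P_j,\Sigma P_j\rangle\to\sigma^2/2\quad\text{in probability}. \tag{2.10}$$

By Step 3, $E|\sum_{i\in I}U_i|^2\lesssim\sqrt L\,|I|/N$ for every interval $I$. Bisection gives $E\max_j|P_j|^2\lesssim\sqrt L\log^2N$. So, with probability tending to one, every $P_j$ equals $P'_j:=P_j1\{|P_j|^2\le L^{1/2+\varepsilon}\}$.

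Put $d_j=\langle P'_j,U_j\rangle$ and $\mathcal G_j=\sigma(U_1,\dots,U_j)$. Apply Lemma 1 to $U_j^{\otimes k}$ and to $P_j'^{\otimes k}$ multiplied by a $\mathcal G_{j-1}$-measurable sign. For $k=1,2,4$ this gives
$$\sum_jE\big|E(d_j^k|\mathcal G_{j-1})-\langle P_j'^{\otimes k},EU_j^{\otimes k}\rangle\big|\lesssim NL^{-a}L^{1+2\varepsilon}\lesssim L^{3/2+4\varepsilon-a}\to0 .$$
With (2.9) and (2.10) we obtain
$$\sum_j|E(d_j|\mathcal G_{j-1})|\to0,\qquad\sum_jE(d_j^2|\mathcal G_{j-1})\to\frac{\sigma^2}2,\qquad\sum_jEd_j^4\to0,$$
the first two in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied to $d_j-E(d_j|\mathcal G_{j-1})$, completes the proof. $\Box$

### 2.1 CUSUM test statistic

Define
$$D_k=k\big(\hat\gamma_k(h)-\hat\gamma_n(h)\big)_{0\le h\le L},\qquad T_n=\max_{L\le k<n}\frac{|D_k|^2}{n}.$$
This is the statistic of Azizzadeh and Rezakhah (2012) with the inverse of Bartlett's matrix replaced by the identity.

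**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\frac{T_n-LR(0)/4}{\sigma\sqrt{L/8}}\Rightarrow N(0,1).$$

**Proof.** Let $w^k_t=1\{t\le k\}-k/n$ and $k_0=\lfloor n/2\rfloor$. For $k\ge L$, the vector $D_k-S(w^k)$ has coordinates $-(1-k/n)h\gamma(h)$, so its norm is $O(1)$. By Lemma 2(iii), $\max_k|S(w^k)|=O_P(\sqrt{nL})$. Moreover, $w^{k_0}$ differs from a weight $e/2$ as in Theorem 1 by a constant of size $O(1/n)$. It is therefore enough to show that
$$\max_{0\le k\le n}|S(w^k)|^2=|S(w^{k_0})|^2+o_P(n\sqrt L). \tag{2.11}$$

Fix $K$ with $K(1/2-1/q)>1/2$, and let $b_0=\lceil nL^{-K}\rceil$. If $b_0>1$, Lemma 2(iii) shows that the largest oscillation of $S(w^k)$ between points of the grid $k_0+b_0\mathbb Z$ is $O_P(L^{K/q}\sqrt{Lb_0})=o_P(\sqrt n)$. Hence $k$ may be restricted to this grid, which has $O(L^K)$ points.

Let $L^{-1/8}\le\rho\le1$, and consider grid points with $|k-k_0|\le\rho n$. Then $w^k-w^{k_0}$ is the signed indicator of an interval of grid blocks, plus a constant of size at most $\rho$. Applying (2.5) to the block index gives
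$$w^k-w^{k_0}=\sum_jc_j(k)v_j,\qquad\sum_j\max_k|c_j(k)|\lesssim\log L .$$
Here the $v_j$ are bounded weights that do not depend on $k$ and satisfy $|v_j|^2\lesssim\rho n$. One of them is the constant $\rho$, and the others are characters restricted to $|t-k_0|\le\rho n$.

Put $\Xi_k=|S(w^k)|^2-E|S(w^k)|^2$. Expanding bilinearly and applying (2.6) to each term,
$$E\max_{|k-k_0|\le\rho n}|\Xi_k-\Xi_{k_0}|\lesssim n\sqrt L\,(\sqrt\rho+L^{-\eta})\log^2L . \tag{2.12}$$
By (2.7),
$$E|S(w^k)|^2=nLR(0)\big\{\tfrac14-(k/n-\tfrac12)^2\big\}+o(n\sqrt L).$$
For $|k-k_0|>nL^{-1/8}$, the mean is below its value at $k_0$ by at least a constant times $nL^{3/4}$. By (2.12) with $\rho=1$, the probability that the maximum is attained at such a $k$ tends to zero. Now (2.12) with $\rho=L^{-1/8}$ gives (2.11). $\Box$

**Example.** Let $X_t=h_tZ_t$ with $h_t^2=0.8+0.4X_{t-1}^2+0.2h_{t-1}^2$ and independent standard normal $Z_t$. This GARCH(1,1) model appears in the simulations of Azizzadeh and Rezakhah (2012). It is geometrically mixing (Carrasco and Chen, 2002). Since $E(0.4Z_t^2+0.2)^2=0.68<1$, it has a moment of some order $p>4$. Theorem 2 therefore applies, with $R(0)=\sigma=\gamma(0)^2$. On the other hand, $E(0.4Z_t^2+0.2)^4>105\cdot0.4^4>1$, so $EX_t^8=\infty$ and results that need eight moments do not apply.

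### 2.2 Consistent estimation and power

Only two scalars have to be estimated. Put $M=\lfloor n^{1/3}\rfloor$ and $\tilde\gamma(h)=\hat\gamma_n(h)1\{|h|\le M\}$, and define
$$\hat R(u)=\sum_l\tilde\gamma(l)\tilde\gamma(l+u),\qquad\hat\sigma^2=\sum_u\hat R(u)^2,\qquad\hat Z_n=\frac{T_n-L\hat R(0)/4}{\hat\sigma\sqrt{L/8}} .$$
The test rejects when $\hat Z_n$ exceeds the upper standard normal quantile. The hypotheses are:

$H_0$: $\{X_t\}$ is strictly stationary with $\gamma(0)>0$.

$H_1$: for some fixed $\lambda\in(0,1)$, $X_t=X^{(1)}_t$ for $t\le\lambda n$ and $X_t=X^{(2)}_t$ for $t>\lambda n$, where $X^{(i)}$ is stationary with autocovariance function $\gamma_i$, and $\Delta=\gamma_1-\gamma_2\ne0$.

Under $H_1$ the processes may depend on $n$. We then require (A) for $X$, $X^{(1)}$ and $X^{(2)}$, with constants that do not depend on $n$.

**Theorem 3.** *Assume (A) and (2.1). Under $H_0$, $\hat Z_n\Rightarrow N(0,1)$. Under $H_1$, $\hat Z_n\to\infty$ in probability whenever*
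$$\frac n{\sqrt L}\sum_{h=0}^L\Delta(h)^2\to\infty . \tag{2.13}$$
*In particular, the test is consistent against every fixed change of the autocovariance function.*

**Proof.** Let $\bar\gamma=\gamma$ under $H_0$, and $\bar\gamma=\lambda\gamma_1+(1-\lambda)\gamma_2$ under $H_1$. Lemma 2 gives $E(\hat\gamma_n(h)-\bar\gamma(h))^2\lesssim1/n$, uniformly in $h$. Hence $\tilde\gamma-\bar\gamma\to0$ in $\ell^1$ in probability, and
$$\hat R(0)-\sum_h\bar\gamma(h)^2=O_P(n^{-1/2}+M/n+M^{-2})=O_P(n^{-1/2}). \tag{2.14}$$
Under $H_0$ it follows that $\hat\sigma\to\sigma$ and $L(\hat R(0)-R(0))=o_P(\sqrt L)$. Theorem 2 gives the first claim.

Under $H_1$, write $D_{k_0}=S(w^{k_0})+\mu$. Since the weights sum to zero,
$$\mu_h=\Delta(h)\sum_{t\le\lambda n}w_t^{k_0}+O((1+h)\theta(h)),\qquad \sum_{t\le\lambda n}w_t^{k_0}\sim\frac n2\min(\lambda,1-\lambda).$$
So (2.13) gives $|\mu|^2/(n\sqrt L)\to\infty$. By Lemma 2(ii), $E\langle S(w^{k_0}),\mu\rangle^2\lesssim n\sqrt L\,|\mu|^2=o(|\mu|^4)$.

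The calculation of (2.7) applies on each segment. The quadruples of indices that straddle the change add only $O(1+h)$ to the contribution of the first term of (2.3). With (2.6), this gives
$$|S(w^{k_0})|^2=\frac{nL}4\sum_h\{\lambda\gamma_1(h)^2+(1-\lambda)\gamma_2(h)^2\}+O_P(n\sqrt L).$$
By convexity and (2.14), the right side is at least $nL\hat R(0)/4-O_P(n\sqrt L)$. Thus
$$T_n-L\hat R(0)/4\ge(1-o_P(1))|\mu|^2/n.$$
Since $\hat\sigma=O_P(1)$, the second claim follows. $\Box$

If $\sum_h|h|^{2s}\Delta(h)^2=O(1)$ for some $s>1/2$, take $L\asymp n^{2/(4s+1)}$. Then (2.13) holds as soon as $(\sum_h\Delta(h)^2)^{1/2}\gg n^{-2s/(4s+1)}$. This is the classical minimax separation rate for testing a Gaussian spectral density of smoothness $s$ (Ermakov, 1994).

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\frac{n\sum_{h=1}^L(\hat\gamma_n(h)-\gamma(h))^2-LR(0)}{\sigma\sqrt{2L}}\Rightarrow N(0,1).$$
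*If in addition $\{X_t\}$ is uncorrelated, the Box–Pierce statistic $Q_n=n\sum_{h=1}^L\hat\gamma_n(h)^2/\hat\gamma_n(0)^2$ satisfies $(Q_n-L)/\sqrt{2L}\Rightarrow N(0,1)$.*

**Proof.** Take $e\equiv1$ in Theorem 1. We have $n(\hat\gamma_n(h)-\gamma(h))=S_h(e)-h\gamma(h)$. The vector $(h\gamma(h))_h$ has bounded norm, and the term $h=0$ is negligible. In the uncorrelated case $R(0)=\sigma=\gamma(0)^2$ and $\hat\gamma_n(0)=\gamma(0)+O_P(n^{-1/2})$. $\Box$

## 3. Sharpness of the conditions

We now show that the conditions which suffice for fixed $L$ do not suffice for growing $L$. The construction uses rare long bursts, in the tradition of the counterexamples to the central limit theorem in Doukhan et al. (1994).

**Theorem 4.** *Let $p>4$ and $1<a(1-4/p)<3/2$, and put $L_n=\lfloor n^{1/(a+1)}\rfloor$, which satisfies (2.1). There is a strictly stationary process with mean zero, $E|X_t|^p<\infty$ and $\alpha(k)=O(k^{-a})$ for which $\hat Z_n\to\infty$ in probability along a subsequence.*

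**Proof.** Choose $0<c<a/p$ with $a-4c<3/2$. Note that $4c<a-1$.

*Step 1: The process.* Let $X^0_t$ be independent standard normal variables. For integers $m_j$ with $m_{j+1}\ge2m_j$, to be chosen below, put
$$X_t=X^0_t+\sum_{j\ge1}B^j_t,\qquad B^j_t=m_j^c\sum_s(N^+_{j,s}-N^-_{j,s})\,1\{s<t\le s+m_j\}.$$
Here the $N^\pm_{j,s}$ are Poisson with mean $m_j^{-a-1}/2$, and all variables are independent. Thus $B^j$ consists of bursts of length $m_j$ and height $\pm m_j^c$.

Since $\|B^j_t\|_p\lesssim m_j^{c-a/p}$, the series converges in $L^p$. The probability that some burst covers both $0$ and $k$ is at most $\sum_{m_j>k}m_j^{-a}\lesssim k^{-a}$. Deleting all such bursts makes $\{X_t:t\le0\}$ and $\{X_t:t\ge k\}$ independent. Hence $\alpha(k)\lesssim k^{-a}$.

*Step 2: One scale.* Fix $j$ and $m_1,\dots,m_{j-1}$. The process $X'=X^0+\sum_{i<j}B^i$ is finitely dependent and has all moments, so Section 2 applies to it. Primes will denote quantities belonging to $X'$. Let $m=m_j\to\infty$ and $n=\lceil jm^{a+1}\rceil$, so that $m\le L\lesssim m$. Consider the data $X'+B^j$.

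The numbers $\Pi_1,\Pi_2$ of bursts of $B^j$ in the two halves of the sample converge in law to independent Poisson variables with mean $j/2$. With probability tending to one, the bursts are farther than $L+M$ from each other and from $0$, $k_0$ and $n$. We work on this event, intersected with $\{\Pi_1\ne\Pi_2\}$. There
$$D_{k_0}=D'_{k_0}+v+r,\qquad v_h=\big(\tfrac12(\Pi_1-\Pi_2)+o_P(1)\big)\,m^{2c}(m-h)_+ ,$$
where $r$ collects the products of $X'$ with $B^j$. Conditioning on $B^j$ gives $|r|=O_P(m^{c+1})$. Also $|v|^2\gtrsim m^{4c+3}$, and by the choice of $c$ this is of larger order than $n\sqrt L\asymp m^{a+3/2}$.

By Lemma 2(ii) and independence,
$$\langle D'_{k_0},v\rangle=O_P(n^{1/2}L^{1/4}|v|),\qquad|D'_{k_0}|\,|r|=O_P(\sqrt n\,m^{c+3/2}).$$
Both are $o_P(|v|^2)$. By Theorem 1 for $X'$,
$$nT_n\ge nLR'(0)/4+(1-o_P(1))|v|^2 .$$

Next let $\delta=\tilde\gamma-\tilde\gamma'$. The same decomposition gives
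$$n|\delta|=O_P\big(m^{2c+3/2}+\sqrt M\,m^{c+1/2}\big),\qquad n\sum_h|\delta(h)|=O_P\big(m^{2c+2}+Mm^{c+1/2}\big)=o_P(n).$$
Hence $\hat\sigma=O_P(1)$ and $nL|\hat R(0)-\hat R'(0)|=O_P(nL|\delta|)=o_P(|v|^2)$. Together with (2.14) for $X'$, this shows that $\hat Z_n\to\infty$ in probability on the event considered.

*Step 3: Choice of the scales.* Let $\pi_j$ be the probability that two independent Poisson variables with mean $j/2$ differ. Then $\pi_j\to1$. By Step 2 we can choose $m_j$, inductively, so large that
$$P(\hat Z_{n_j}>j)\ge\pi_j-1/j$$
for the data $X'+B^j$, where $n_j=\lceil jm_j^{a+1}\rceil$. We can also ensure that $B^j$ vanishes on $[1,\max_{i<j}n_i]$ with probability at least $1-2^{-j}$. For the full process it follows that $P(\hat Z_{n_j}>j)\to1$. $\Box$

The restriction $\beta<2/3$ comes from the centring. For independent standard normal observations and even $n$, direct calculation gives
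$$E|D_{n/2}|^2/n=L/4-L^2/(8n)+O(1).$$
The second term is negligible compared with $\sqrt L$ only if $L=o(n^{2/3})$.

## 4. Conclusion

With a growing number of lags, the CUSUM statistic of sample autocovariances has a normal limit that does not involve fourth order cumulants. This gives a model-free test that is consistent against a change at any lag and needs only $4+\delta$ moments. The limit holds throughout the range (2.1) when $a(1-4/p)>3/2$. When $a(1-4/p)<3/2$, the rejection probability under the null hypothesis can tend to one along a subsequence. The boundary case $a(1-4/p)=3/2$ and the finite sample accuracy of the normal approximation are not treated here.

## References

Aue, A., Hörmann, S., Horváth, L. and Reimherr, M. (2009). Break detection in the covariance structure of multivariate time series models. *Ann. Statist.* 37.

Azizzadeh, F. and Rezakhah, S. (2012). The CUSUM test for detecting structural changes in strong mixing processes. arXiv:1203.0097.

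Berkes, I., Gombay, E. and Horváth, L. (2009). Testing for changes in the covariance structure of linear processes. *J. Statist. Plann. Inference* 139.

Carrasco, M. and Chen, X. (2002). Mixing and moment properties of various GARCH and stochastic volatility models. *Econometric Theory* 18.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13.

Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. *Stochastic Process. Appl.* 106.

Dehling, H. (1983). A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete* 62.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10.

Deo, R. S. (2000). Spectral tests of the martingale hypothesis under conditional heteroscedasticity. *J. Econometrics* 99.

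Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. *Statist. Sinica* 29.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30.

Ermakov, M. S. (1994). A minimax test for hypotheses on a spectral density. *J. Math. Sci.* 68.

Giraitis, L. and Leipus, R. (1990). Functional CLT for nonparametric estimates of the spectrum and change-point problem for a spectral function. *Lithuanian Math. J.* 30.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Herrndorf, N. (1985). A functional central limit theorem for strongly mixing sequences of random variables. *Z. Wahrsch. Verw. Gebiete* 69.

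Hong, Y. (1996). Consistent testing for serial correlation of unknown form. *Econometrica* 64.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7.

Inclán, C. and Tiao, G. C. (1994). Use of cumulative sums of squares for retrospective detection of changes of variance. *J. Amer. Statist. Assoc.* 89.

Lee, S., Ha, J., Na, O. and Na, S. (2003). The cusum test for parameter change in time series models. *Scand. J. Statist.* 30.

Mies, F. (2022). Functional estimation and change detection for nonstationary time series. arXiv:2212.00447.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41.

Picard, D. (1985). Testing and estimating change-points in time series. *Adv. Appl. Probab.* 17.

Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions. *J. Amer. Statist. Assoc.* 91.

Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. *Econometric Theory* 27.

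Xiao, H. and Wu, W. B. (2014). Portmanteau test and simultaneous inference for serial covariances. *Statist. Sinica* 24.
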